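# Resampling with Oracle Weights for Group Shifts: On the Sample Complexity of Worst-Group Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses, a solution of group distributionally robust optimization (DRO) also minimizes the average loss on some mixture of the groups. This suggests that ordinary training on the right mixture can replace group DRO. We determine what this replacement costs in samples. An oracle that knows the groups chooses the mixture, and an arbitrary learner receives i.i.d. examples from it, without group labels or weights. For binary classification with randomized predictors, $m\ge2$ groups, and any class of VC dimension $d\ge2$, we show that the sample complexity of small expected worst-group excess error $\varepsilon$ is

$$\frac{d}{\varepsilon^2}+\frac{\min\{d,m\}}{\varepsilon^4},$$

up to constants and a factor of $\log^2m$ in the second term. Methods that use group labels need only $\tilde O((d+m)/\varepsilon^2)$ examples. For convex Lipschitz losses on a bounded domain, the optimal worst-case rate with $n$ examples is $\Theta(n^{-1/4})$, already for two groups in two dimensions, where group DRO attains $O(n^{-1/2})$. Finally, we give a regularized learner for classification whose $\varepsilon^{-4}$ term does not depend on the model class.

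## 1 Introduction

Two approaches are commonly used to train a model that does well on each of several groups. Group DRO minimizes the largest group loss directly. Importance weighting changes how often each group is sampled and then runs an ordinary learning algorithm. The second approach leaves the learning algorithm untouched, and it is often competitive (Idrissi et al., 2022). Some pipelines even run group DRO only to find mixture weights, and then train a new model on the mixture (Xie et al., 2023).

Sagawa et al. (2020) compared the two approaches at the population level. Their Proposition 1 shows that, for convex losses, every DRO solution minimizes the expected loss under some mixture. They also give a non-convex counterexample, and they point out that the right weights may be hard to find. We ask whether the proposition can be strengthened to a statistical equivalence. If the problem is convex and the weights are supplied for free, is training on the mixture as good as group DRO?

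We show that it is not. We let an oracle choose the weights with full knowledge of the groups and the learner. The learner may use any regularizer, stopping rule or ensemble, and unlimited computation. Even so, worst-group excess error $\varepsilon$ requires $\Omega(\min\{d,m\}/\varepsilon^4)$ examples from the mixture, for every class of VC dimension $d\ge2$ and every $m\ge 2$ (Section 3.1). The same construction determines the optimal rate for convex Lipschitz losses (Section 3.2).

We then show that this bound and the usual $d/\varepsilon^2$ bound are together tight, up to logarithms of $m$ (Section 4). The main step is a learner that combines an $\ell_2$ penalty on its predictions with random weights on its examples. Its error on each group concentrates at a rate that does not depend on $d$. As a result, when $d\ge m\log^2m/\varepsilon^2$, worst-group learning from the best mixture takes the same order of samples as learning a single distribution. Our upper bounds prove that good weights exist; they do not account for the cost of finding them.

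## 2 Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$. A *predictor* is a function $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of predicting $1$. Its loss on an example $(x,y)\in\mathcal X\times\{0,1\}$ is $|f(x)-y|$. This loss is affine in $f$, so learning over the convex hull of $\mathcal H$ is a convex problem. For group distributions $P_1,\dots,P_m$, define

$$L_g(f):=\mathbb E_{P_g}|f(x)-y|,\qquad \mathcal R(f):=\max_gL_g(f),\qquad \mathcal R^*:=\inf_{f\in\operatorname{conv}\mathcal H}\mathcal R(f).$$

For weights $w$ in the simplex $\Delta_m$, write $P_w:=\sum_gw_gP_g$ and $L_w:=\sum_gw_gL_g$.

A *learner* $A$ maps a sample $S$ of $n$ pairs $(x,y)$ to a predictor. It may be randomized, it may depend on $\mathcal H$, $m$ and $n$, and its output need not lie in $\operatorname{conv}\mathcal H$. We study

$$\mathcal E_n(\mathcal H,m):=\inf_A\ \sup_{P_1,\dots,P_m}\ \inf_{w\in\Delta_m}\ \Big\{\mathbb E_{S\sim P_w^n}\,\mathcal R(A(S))-\mathcal R^*\Big\}.\tag{1}$$

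The inner infimum is the oracle. A lower bound on (1) applies to every rule that picks $w$ before the training sample is drawn, including rules that use unlimited group-labeled data.

In this model, knowledge of the groups reaches the learner only through the sampling distribution. Both restrictions are needed to make the question meaningful. A learner with group labels could run group DRO itself, and a learner given the real vector $w$ could read a solution from its digits.

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions, which hold when $\mathcal X$ is countable.

## 3 Comparison between resampling and group DRO

**Theorem 1.** *For every class $\mathcal H$ of VC dimension $d\ge2$, every $m\ge2$ and every $n\ge1$,*

$$c\min\left\{1,\ \sqrt{\frac dn}+\Big(\frac{\min\{d,m\}}n\Big)^{1/4}\right\}\ \le\ \mathcal E_n(\mathcal H,m)\ \le\ C\left(\sqrt{\frac dn}+\Big(\frac{\min\{d\log m,\ m\log^2m\}}n\Big)^{1/4}\right).$$

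Taking all groups equal gives the classical lower bound $c\min\{1,\sqrt{d/n}\}$ (Anthony & Bartlett, 1999, Chapter 5). It applies to our predictors because random rounding preserves expected error. The rest of the theorem follows from Propositions 1, 3 and 4 below.

For a fixed number of groups, the sample complexity of resampling is thus $\Theta(d/\varepsilon^2+1/\varepsilon^4)$. In the same setting, empirical group DRO over $\operatorname{conv}\mathcal H$ needs $O(d/\varepsilon^2)$ examples, by uniform convergence within each group.

### 3.1 Oracle weights cannot prevent a slow rate

**Counterexample 1.** Let $k:=\min\{d,m\}-1$, and let $\mathcal H$ shatter $x_0,\dots,x_k$. We use groups numbered $0,\dots,k$; any further groups are copies of group $0$. Let $U$ be uniform on $\{x_1,\dots,x_k\}\times\{0,1\}$, and let $U_1$ be uniform on $\{x_1,\dots,x_k\}\times\{1\}$. A bar denotes an average over the indices $1,\dots,k$.

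For a *target* $v\in[\frac14,\frac34]^k$ and an *offset* $\beta\in[\frac14,\frac12]$, set

$$\begin{aligned}
P_g&:=\tfrac18\delta_{(x_g,0)}+\pi_g\,\delta_{(x_0,0)}+(\tfrac78-\pi_g)U,&\pi_g&:=\beta+\tfrac14v_g\quad(1\le g\le k),\\
P_0&:=\tfrac18U_1+\pi_0\,\delta_{(x_0,0)}+(\tfrac78-\pi_0)U,&\pi_0&:=\beta+\tfrac14(1-\bar v).
\end{aligned}$$

The DRO solution has $f(x_0)=0$ and $f(x_g)=v_g$ for $1\le g\le k$.

**Proposition 1.** *Let $d,m\ge2$ and $n\ge1$. For every learner $A$ there are $m$ groups such that, for all $w\in\Delta_m$,*

$$\mathbb E_{S\sim P_w^n}\mathcal R(A(S))-\mathcal R^*\ \ge\ c\min\big\{1,(\min\{d,m\}/n)^{1/4}\big\}.$$

*The groups are either an instance of Counterexample 1 or $m$ copies of a mixture of such an instance.*

The proof is in Appendix A.1, and the idea is as follows. For fixed weights, the mixture reveals almost nothing about $v$, so the oracle must convey $v$ through its choice of $w$. Since the groups might all be equal, the learner must also nearly minimize the loss on whatever distribution it is given. This confines the useful weights to a small neighborhood of the saddle-point weights. With $n$ examples, that neighborhood holds about $(\varepsilon\sqrt{n/k})^k$ distinguishable mixtures, whereas there are about $\varepsilon^{-k}$ targets. Comparing the two counts gives $n\gtrsim k/\varepsilon^4$.

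**Remark.** The separation does not depend on using $\operatorname{conv}\mathcal H$ as the benchmark. Append to each input an independent uniform attribute $a\in[0,1)$, and take the class of all maps $(x_j,a)\mapsto\mathbb I[a<\theta_j]$ with $\theta\in[0,1]^{k+1}$. This class has VC dimension $k+1$ and attains both $\mathcal R^*$ and the minimum loss on each mixture. The proof applies with $\int_0^1f(x_j,a)\,da$ in place of $f(x_j)$. For this class and $m=d=k+1$, resampling needs $\Omega(d/\varepsilon^4)$ examples to compete with $\min_{h\in\mathcal H}\mathcal R(h)$. The algorithm of Zhang et al. (2024), which samples the groups adaptively and sees their labels, meets this benchmark with $\tilde O((d+m)/\varepsilon^2)=\tilde O(d/\varepsilon^2)$ examples.

### 3.2 The optimal rate for convex Lipschitz losses is $n^{-1/4}$

We next consider the assumptions under which Sagawa et al. (2020) analyze their online algorithm. Let $\Theta$ be a compact convex subset of the Euclidean unit ball, and let $\ell(\cdot\,;z):\Theta\to[0,1]$ be convex and $1$-Lipschitz. Define $L_g$ and $\mathcal R$ using this loss, and let $\mathcal R^*:=\min_\Theta\mathcal R$.

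**Proposition 2.** *(a) For every such problem and any number of groups, there are weights $w$ for which*

$$\hat\theta:=\operatorname*{arg\,min}_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\ell(\theta;z_i)+n^{-1/4}\|\theta\|_2^2,\qquad z_i\overset{\text{i.i.d.}}\sim P_w,$$

*satisfies $\mathbb E\mathcal R(\hat\theta)-\mathcal R^*\le2n^{-1/4}$.*

*(b) There is such a problem, with $\Theta\subset\mathbb R^2$ and affine losses, in which for every $n$ and every learner some pair of groups forces expected excess risk at least $cn^{-1/4}$ under all weights.*

The proof is in Appendix A.2. With two groups, stochastic mirror descent on the DRO objective attains $O(n^{-1/2})$ (Nemirovski et al., 2009; Sagawa et al., 2020, Proposition 2). Thus resampling can square the sample complexity on problems where it is equivalent to DRO at the population level.

## 4 Algorithms

Both of our learners for classification rely on one reduction. It suffices for a learner to be accurate on every mixture and to have group errors that vary little between runs. A fixed-point argument then supplies the weights (Appendix A.3).

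**Lemma 1.** *Fix the groups, a learner $A$, and numbers $\alpha,\sigma\ge0$ and $\eta>0$. Suppose that for every $w\in\Delta_m$, the output $\hat f=A(S)$ on $S\sim P_w^n$ satisfies the following.*

1. *$\mathbb EL_w(\hat f)\le\inf_{h\in\mathcal H}L_w(h)+\alpha$.*
2. *There are numbers $t_g$, one for each $g$ with $w_g>0$, such that $\sum_gw_gt_g\le\sigma$ and $\mathbb E\big(L_g(\hat f)-\mathbb EL_g(\hat f)-t_g\big)_+\le\eta$.*

*Then some $w$ gives $\mathbb E\mathcal R(\hat f)\le\mathcal R^*+\alpha+\sigma+m\eta$.*

**Many groups.** A simple way to reduce variation is to split the sample into batches, run empirical risk minimization (ERM) on each, and average the results.

**Proposition 3.** *For $d,m\ge2$, averaged ERM with a suitable number of batches shows that $\mathcal E_n(\mathcal H,m)\le C(d\log m/n)^{1/4}$.*

**Large model classes.** Averaging pays the full cost of learning $\mathcal H$ in every batch, which is wasteful when $d\gg m$. Algorithm 1 reuses a single sample instead.

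> **Algorithm 1: Penalized ERM with random example weights**
>
> **Input:** examples $(x_i,y_i)_{i\le3N}$ with $N=\lfloor n/3\rfloor$, and a penalty $\lambda\in(0,1]$.
>
> 1. Draw $\tau_1,\dots,\tau_{3N}$ independently and uniformly from $[0,1]$, and set $\omega_i:=3\tau_i^2$.
> 2. For $t=2N+1,\dots,3N$, let $K_t:=\operatorname{conv}\{(h(x_1),\dots,h(x_t)):h\in\mathcal H\}$ and
> $$f^t\in\operatorname*{arg\,min}_{f\in K_t}\ \sum_{i\le N}\omega_i|f_i-y_i|+\frac\lambda2\sum_{i\le t}\omega_if_i^2.\tag{2}$$
> 3. Let $f^t_t[x,\tau]$ be the last coordinate of the solution of (2) when $(x_t,\tau_t)$ is replaced by $(x,\tau)$. Define
> $$\hat f_t(x):=\int_0^13\tau^2f^t_t[x,\tau]\,d\tau.$$
>
> **Output:** $\hat f:=\frac1N\sum_{t=2N+1}^{3N}\hat f_t$.

The coordinates of $f^t$ with $\omega_i>0$ are unique by strict convexity, and only these affect the output. Each $\hat f_t$ takes values in $[0,1]$ because $\int_0^13\tau^2d\tau=1$.

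**Proposition 4.** *Let $n\ge3$. For all groups and all $w$, Algorithm 1 run on $S\sim P_w^n$ satisfies*

$$\mathbb EL_w(\hat f)\le\inf_{h\in\mathcal H}L_w(h)+C\big(\lambda+\sqrt{d/n}\big),\tag{3}$$

$$\big\|L_g(\hat f)-\mathbb EL_g(\hat f)\big\|_{L^p}\le\frac{Cp}{\lambda\sqrt{nw_g}}\qquad\text{for all }p\ge2\text{ and all }g\text{ with }w_g>0.\tag{4}$$

*Consequently, for $m\ge2$, $\ \mathcal E_n(\mathcal H,m)\le C\big(\sqrt{d/n}+(m\log^2m/n)^{1/4}\big)$.*

The proofs of Propositions 3 and 4 are in Appendices A.4 and A.5. Bound (4) does not involve $\mathcal H$, although the learner never sees the groups. The penalty makes the in-sample group errors Lipschitz in $\tau$. The random weights also let us remove an example continuously, by moving its weight to zero. Sensitivity to the weights therefore controls sensitivity to the examples themselves.

## 5 Related work

**DRO and importance weighting.** The closest earlier results are Proposition 1 and Counterexample 1 of Sagawa et al. (2020). Słowik & Bottou (2022) study the correspondence for local minima, and Thudi & Maddison (2025) establish it in function space and compute the weights for cross-entropy and squared loss. These correspondences concern population objectives. Other work shows that weighting can have little effect on overparameterized models trained by gradient descent (Byrd & Lipton, 2019; Zhai et al., 2023). We know of no earlier bound that separates resampling from DRO for all learners and all weights.

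**Learning from several distributions.** With group labels and adaptive sampling, near-optimal sample complexities are known for convex losses (Soma et al., 2022; Haghtalab et al., 2022) and for VC classes (Zhang et al., 2024; see also Peng, 2024). The optimal dependence on accuracy there is $\varepsilon^{-2}$ up to logarithms. Our use of Brouwer's theorem to balance group losses follows Mansour et al. (2008).

**Replicability.** The conflict between accuracy and run-to-run variation appears in the coin problem of Impagliazzo et al. (2022) and in the optimization lower bounds of Ahn et al. (2022). Hopkins et al. (2025) prove that $\rho$-pointwise replicable learning to accuracy $\varepsilon$ requires $\tilde\Omega(d/(\rho^2\varepsilon^2))$ examples. Such results exhibit a distribution on which an accurate learner is unstable. In (1), the oracle could avoid that distribution or use its weights as a code, so our lower bound must rule out a whole simplex of mixtures. Stabilizing a learner by averaging is a standard idea (Breiman, 1996; Dwork & Feldman, 2018; Hopkins et al., 2025), and Proposition 3 is an application of it.

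**Tools.** Random example weights go back to the Bayesian bootstrap (Rubin, 1981). Deriving exponential concentration from a Poincaré inequality is due to Gromov & Milman (1983). We pass from in-sample error to test error by averaging over prefixes and pairing a forward with a reverse martingale, a technique of Aden-Ali et al. (2023).

## 6 Discussion

The equivalence between group DRO and importance weighting for convex losses does not extend to sample complexity. In classification, the extra cost is additive and has order $\min\{d,m\}/\varepsilon^4$, up to logarithms of $m$.

Our lower bounds concern fresh draws from one mixture. They do not cover learners that see per-example group weights, or model selection on a group-labeled validation set. They are also worst-case bounds built from affine losses, and strongly convex losses can allow faster rates.

A gap of at most $\log^2m$ remains in the sample complexity. Removing $\log m$ from Proposition 3 would give sample compression schemes of size $O(d)$ for all classes on finite domains. To see this, suppose $m\ge|\mathcal X|$ and $\mathcal E_n(\mathcal H,m)<\frac12$. By convexity of $\mathcal R$, we may average the learner over its internal randomness and the order of its input. Given a realizable sample, make each distinct example a group, so that $\mathcal R^*=0$. Some multiset of $n$ of these examples then yields a predictor with $\mathcal R<\frac12$, and rounding it recovers every label. The best general compression bound we know of is near-quadratic in $d$ (Cai et al., 2026).

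## A Proofs

### A.1 Lower bound for every learner (Proposition 1)

Suppose that, on every instance named in the proposition, some weights give $A$ expected excess error at most $\varepsilon>0$. We show that $\varepsilon\ge c\min\{1,(k/n)^{1/4}\}$. This suffices because $k\ge\min\{d,m\}/2$. Set $\kappa:=32\varepsilon$.

**Step 1: the losses.** For a predictor $f$, let $r_g:=f(x_g)-v_g$ for $1\le g\le k$, and let $c_\beta:=\frac7{16}-\frac\beta2$. Every predictor has loss $\frac12$ on $U$, so

$$L_g(f)=c_\beta+\tfrac18r_g+\pi_gf(x_0)\quad(1\le g\le k),\qquad L_0(f)=c_\beta-\tfrac18\bar r+\pi_0f(x_0).$$

Since $\max\{\max_gr_g,-\bar r\}\ge0$, every predictor has $\mathcal R(f)\ge c_\beta$. By shattering, $\operatorname{conv}\mathcal H$ contains a predictor with $r=0$ and $f(x_0)=0$. Hence $\mathcal R^*=c_\beta$.

Call $f$ *$v$-good* if $r_g\le\kappa$ for all $g$ and $\bar r\ge-\kappa$. Any $f$ with $\mathcal R(f)-\mathcal R^*\le4\varepsilon$ is $v$-good.

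The mixture with weights $w=(w_0,\dots,w_k)$ is

$$P_w=\tfrac18\Big(w_0U_1+\sum_{g=1}^kw_g\delta_{(x_g,0)}\Big)+\pi_w\delta_{(x_0,0)}+(\tfrac78-\pi_w)U,\qquad\pi_w:=\sum_{g=0}^kw_g\pi_g\in[\tfrac14,\tfrac34].\tag{5}$$

It depends on $(v,\beta)$ only through $\pi_w$. Writing $s_g(w):=w_g-w_0/k$, we have

$$L_w(f)=c_\beta+\tfrac18\sum_{g=1}^ks_g(w)\,r_g+\pi_wf(x_0).$$

This is minimized by $f(x_0)=0$ and $f(x_g)=b_g:=\mathbb I[s_g<0]$, and some member of $\mathcal H$ takes these values. Thus

$$L_w(f)-\min_{\mathcal H}L_w\ \ge\ \tfrac18\sum_{g=1}^k|s_g|\,|f(x_g)-b_g|.\tag{6}$$

**Step 2: successful weights lie in a small set.** Fix $(v,\beta)$, and let $w$ give expected excess error at most $\varepsilon$. Now consider the instance in which every group equals $P_w$. All of its mixtures equal $P_w$, so our assumption also gives

$$\mathbb E_{S\sim P_w^n}L_w(A(S))-\min_{\mathcal H}L_w\le\varepsilon.$$

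Both excess errors are nonnegative. By Markov's inequality, both are at most $4\varepsilon$ with probability at least $\frac12$. In particular,

$$\Pr_{S\sim P_w^n}[A(S)\text{ is }v\text{-good}]\ge\tfrac12.\tag{7}$$

Take any $f$ for which both bounds hold. Since $f$ is $v$-good,

$$\sum_g|r_g|=2\sum_g(r_g)_+-k\bar r\le3k\kappa.$$

By (6), $\sum_g|s_g||f(x_g)-b_g|\le\kappa$. Also $\frac14\le|v_g-b_g|\le|f(x_g)-b_g|+|r_g|$. Multiplying this last inequality by $\min\{k|s_g|,1\}$ and summing gives

$$\sum_{g=1}^k\min\{k|s_g(w)|,1\}\le4(k\kappa+3k\kappa)=16k\kappa.\tag{8}$$

**Step 3: discretizing the weights.** Let $J:=\lceil\sqrt{kn}\rceil$, $\gamma:=1/J$ and $\rho:=\kappa+k\gamma$. Define

$$W:=\Big\{w'\in\Delta_{k+1}\cap\gamma\mathbb Z^{k+1}:\ \sum_{g=1}^k\min\{k|s_g(w')|,1\}\le16k\rho\Big\}.$$

This set does not depend on $(v,\beta)$. Round each coordinate of $w$ up or down to obtain $w'\in\Delta_{k+1}\cap\gamma\mathbb Z^{k+1}$ with $\|w-w'\|_\infty\le\gamma$. Each $s_g$ changes by at most $2\gamma$, so (8) gives $w'\in W$.

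We compare $P_w$ and $P_{w'}$ using (5).

- The mass of $(x_0,0)$ is at least $\frac14$ and changes by at most $2k\gamma$.
- The mass of each of the other $2k$ atoms is at least $\frac1{16k}$ and changes by at most $2\gamma$.

Therefore

$$\chi^2(P_w\,\|\,P_{w'})\le16k^2\gamma^2+128k^2\gamma^2\le144k/n.$$

For any event $E$, which may involve the learner's randomness, Cauchy–Schwarz gives $\Pr_w[E]^2\le(1+\chi^2)^n\Pr_{w'}[E]$. Together with (7), this shows that for every $(v,\beta)$,

$$\sum_{w'\in W}\ \Pr_{S\sim P_{w'}^n}[A(S)\text{ is }v\text{-good}]\ \ge\ \tfrac14e^{-144k}.\tag{9}$$

**Step 4: counting the weights.** Let $\phi(s):=\min\{k|s|,1\}/\rho+k|s|$. All weights satisfy $\sum_g|s_g|\le1$, so every member of $W$ satisfies $\sum_g\phi(s_g)\le17k$.

The map $w'\mapsto s(w')$ is injective, because $\sum_gs_g=1-2w'_0$. Once the residue of $Jw'_0$ modulo $k$ is fixed, every $s_g$ lies in a fixed coset of $\gamma\mathbb Z$. The function $e^{-\phi}$ is unimodal with maximum $1$, so its sum over any such coset is at most

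$$1+\frac1\gamma\int_{\mathbb R}e^{-\phi(s)}ds\ \le\ 1+\frac{2\rho+2e^{-1/\rho}}{k\gamma}\ \le\ \frac{5\rho}{k\gamma}.$$

Here we used $e^{-1/\rho}\le\rho$ and $k\gamma\le\rho$. Each member of $W$ has $e^{17k}\prod_ge^{-\phi(s_g)}\ge1$, and $1/(k\gamma)\le2\sqrt{n/k}$. Hence

$$|W|\le k\,e^{17k}\Big(\frac{5\rho}{k\gamma}\Big)^k\le\Big(C\big(1+\kappa\sqrt{n/k}\big)\Big)^k.\tag{10}$$

**Step 5: fixed weights rarely succeed.** Draw $v$ and $\beta$ independently and uniformly from their ranges, and fix $w'\in W$. The number $\pi_{w'}$ equals $\beta$ plus a function of $v$. So $(v,\pi_{w'})$ has density at most $4\cdot2^k$, and its last coordinate lies in $[\frac14,\frac34]$.

If a fixed $f$ is $v$-good, then the numbers $\kappa-r_g$ are nonnegative and sum to at most $2k\kappa$. The set of such $v$ therefore has volume at most $(2k\kappa)^k/k!\le(2e\kappa)^k$.

By (5), the law of $A(S)$ is determined by $w'$ and $\pi_{w'}$. Integrating first over $v$ and then over $\pi_{w'}$ gives

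$$\mathbb E_{v,\beta}\Pr_{S\sim P_{w'}^n}[A(S)\text{ is }v\text{-good}]\le4\cdot2^k\cdot\tfrac12\cdot(2e\kappa)^k=2(4e\kappa)^k.\tag{11}$$

Average (9) over $(v,\beta)$, substitute (10) and (11), and take $k$th roots. We obtain

$$\kappa\big(1+\kappa\sqrt{n/k}\big)\ge c.$$

Hence $32\varepsilon=\kappa\ge c\min\{1,(k/n)^{1/4}\}$. ∎

### A.2 Rate for convex Lipschitz losses (Proposition 2)

(a) Let $\lambda:=2n^{-1/4}$. By the minimax theorem, $L_w(\theta)+\frac\lambda2\|\theta\|^2$ has a saddle point $(\theta_\lambda,w)$ in $\Theta\times\Delta_m$. Then $\theta_\lambda$ minimizes $\mathcal R+\frac\lambda2\|\cdot\|^2$, so $\mathcal R(\theta_\lambda)\le\mathcal R^*+\lambda/2$. It also minimizes $F:=L_w+\frac\lambda2\|\cdot\|^2$.

Let $\hat F$ be the penalized empirical objective, and let $\hat\theta'$ be its minimizer after one example is replaced. Adding the strong convexity inequalities for the two objectives gives $\lambda\|\hat\theta-\hat\theta'\|^2\le\frac2n\|\hat\theta-\hat\theta'\|$. So replacing one example changes the loss at any point by at most $2/(\lambda n)$.

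This quantity also bounds the expected generalization gap (Bousquet & Elisseeff, 2002). Therefore

$$\mathbb EF(\hat\theta)\le\mathbb E\hat F(\hat\theta)+\frac2{\lambda n}\le F(\theta_\lambda)+\frac2{\lambda n}.$$

Strong convexity of $F$ gives $\mathbb E\|\hat\theta-\theta_\lambda\|^2\le4/(\lambda^2n)$. Since $\mathcal R$ is $1$-Lipschitz,

$$\mathbb E\mathcal R(\hat\theta)-\mathcal R^*\le\frac\lambda2+\frac2{\lambda\sqrt n}=2n^{-1/4}.$$

(b) Take $\Theta=[-\frac12,\frac12]^2$ and $\ell(\theta;(x_j,y))=|\theta_j+\frac12-y|$ for $j,y\in\{0,1\}$. This is the classification problem on two shattered points, so Proposition 1 applies with $d=m=2$. ∎

### A.3 Existence of good weights (Lemma 1)

Define $\Phi_g(w,t):=\mathbb E_{S\sim P_w^n}(L_g(A(S))-t)_+$. This function is jointly continuous, because $P_w^n$ is continuous in $w$ in total variation. It is nonincreasing in $t$, and strictly decreasing wherever it is positive. Also $\Phi_g(w,-\eta)\ge\eta$ and $\Phi_g(w,1)=0$.

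So $\Phi_g(w,t)=\eta$ has a unique solution $t=q_g(w)$, which lies in $[-\eta,1]$. Uniqueness and compactness imply that $q_g$ is continuous.

Let $\Pi$ be the Euclidean projection onto $\Delta_m$. By Brouwer's theorem, some $w$ satisfies $w=\Pi(w+q(w))$. The optimality condition for the projection says that $\langle q(w),w'-w\rangle\le0$ for all $w'\in\Delta_m$. Hence

$$\max_gq_g(w)\le\sum_gw_gq_g(w).$$

At this $w$, condition 2 gives $q_g(w)\le\mathbb EL_g(\hat f)+t_g$ whenever $w_g>0$. Therefore

$$\mathbb E\mathcal R(\hat f)\le\max_gq_g(w)+\sum_g\mathbb E\big(L_g(\hat f)-q_g(w)\big)_+\le\mathbb EL_w(\hat f)+\sigma+m\eta.$$

Condition 1 finishes the proof, since $\inf_{\mathcal H}L_w=\inf_{\operatorname{conv}\mathcal H}L_w\le\mathcal R^*$. ∎

### A.4 Rate of averaged ERM (Proposition 3)

We use the following form of the VC bound here and in Appendix A.5. Let $(x_i,y_i)_{i\le N}$ be i.i.d. from $P_w$. Let $\omega_i\in[0,3]$ be i.i.d. with mean $1$ and independent of the examples. Then

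$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_{i\le N}\omega_i|h(x_i)-y_i|-L_w(h)\Big|\le C\sqrt{d/N}.\tag{12}$$

This follows by symmetrization and contraction from the $C\sqrt{d/N}$ bound on the Rademacher complexity of a VC class (Boucheron et al., 2013, Chapters 11 and 13).

We may assume $n\ge d\log m$, since otherwise the claim is trivial. Use $B:=\lceil\sqrt{n\log m/d}\,\rceil\le n$ disjoint batches of size $\lfloor n/B\rfloor$. By (12) with $\omega_i=1$, condition 1 of Lemma 1 holds with $\alpha=C\sqrt{dB/n}$.

Each $L_g(\hat f)$ is an average of $B$ independent variables in $[0,1]$. For $t\ge0$, Hoeffding's inequality gives

$$\mathbb E\big(L_g(\hat f)-\mathbb EL_g(\hat f)-t\big)_+\le\int_t^\infty e^{-2Bu^2}du\le\frac{e^{-2Bt^2}}{\sqrt B}.$$

So condition 2 holds with $t_g=\sigma=\sqrt{\log m/(2B)}$ and $\eta=1/(m\sqrt B)$. Lemma 1 bounds the excess error by

$$C\sqrt{dB/n}+C\sqrt{\log m/B}\le C(d\log m/n)^{1/4}.\qquad∎$$

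### A.5 Rate of Algorithm 1 (Proposition 4)

We first prove a concentration inequality for functions that ignore any example of weight zero. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_t,\tau_1,\dots,\tau_t$ be independent, with each $\tau_i$ uniform on $[0,1]$. Let $Y(\zeta,\tau)$ be bounded and $\Lambda(\zeta)$-Lipschitz in $\tau$ for the Euclidean norm. Suppose $Y$ does not depend on $\zeta_i$ when $\tau_i=0$. Then $\|Y-\mathbb EY\|_p\le2p\|\Lambda\|_p$ for all $p\ge2$.*

*Proof.* Let $G$ be any bounded function that is Lipschitz in $\tau$ and does not depend on $\zeta_i$ when $\tau_i=0$. Let $G_i$ be $G$ with $\tau_i$ set to $0$, so that $G_i$ does not depend on $(\zeta_i,\tau_i)$. By Cauchy–Schwarz, $(G-G_i)^2\le\int_0^1(\partial_{\tau_i}G)^2d\tau_i$. The Efron–Stein inequality now gives

$$\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2\le\mathbb E\|\nabla_\tau G\|^2.$$

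Let $\mu$ be a median of $Y$, and put $Z:=(Y-\mu)_+$ and $G:=Z^{p/2}$. Since $\Pr[G>0]\le\frac12$, we have $(\mathbb EG)^2\le\frac12\mathbb EG^2$. By the chain rule and Hölder's inequality,

$$\|Z\|_p^p\le2\operatorname{Var}G\le\frac{p^2}2\,\mathbb E[Z^{p-2}\Lambda^2]\le\frac{p^2}2\|Z\|_p^{p-2}\|\Lambda\|_p^2.$$

So $\|Z\|_p\le p\|\Lambda\|_p/\sqrt2$. The same holds for $(\mu-Y)_+$, which gives $\|Y-\mu\|_p\le p\|\Lambda\|_p$. Replacing $\mu$ by $\mathbb EY$ at most doubles the norm. ∎

For the analysis, generate example $i$ by drawing a hidden group $g_i\sim w$ and then $(x_i,y_i)\sim P_{g_i}$. Write $\zeta_i:=(x_i,y_i,g_i)$ and $\xi_i:=(\zeta_i,\tau_i)$. Fix a group $g$, and let $M$ be the number of $i\le3N$ with $g_i=g$.

Since $\mathbb Ee^M\le e^{6Nw_g}$, we have $\Pr[M\ge6Nw_g+u]\le e^{-u}$. Hence

$$\|\sqrt M\|_p\le C\sqrt{Nw_g+p}.\tag{13}$$

For $2N<t\le3N$, define

$$X_t:=\mathbb I[g_t=g]\,\omega_t|f^t_t-y_t|,\qquad Y_t:=\frac1{t-N}\sum_{i=N+1}^t\mathbb I[g_i=g]\,\omega_i|f^t_i-y_i|.$$

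**Step 1: the in-sample error $Y_t$ concentrates.** Suppose $\tau_i=0$. Then coordinate $i$ contributes to neither (2) nor $Y_t$. The projection of $K_t$ onto the other coordinates does not depend on $x_i$. So $Y_t$ does not depend on $\zeta_i$.

To bound the Lipschitz constant, fix $\zeta$ and write the objective (2) as $\sum_{i\le t}\omega_i\psi_i(f_i)$, where

$$\psi_i(a):=\mathbb I[i\le N]\,|a-y_i|+\tfrac\lambda2a^2.$$

Each $\psi_i$ is $2$-Lipschitz and $\lambda$-strongly convex on $[0,1]$. Let $f$ and $f'$ be solutions for $\tau$ and $\tau'$, and set

$$u:=f'-f,\qquad D^2:=\sum_i(\omega_i+\omega_i')u_i^2.$$

Optimality of $f$ over the convex set $K_t$ gives

$$\sum_i\omega_i\big(\psi_i(f_i')-\psi_i(f_i)\big)\ge\tfrac\lambda2\sum_i\omega_iu_i^2.$$

Adding the corresponding inequality for $f'$ yields $\frac\lambda2D^2\le2\sum_i|\omega_i-\omega_i'||u_i|$. Moreover,

$$|\omega_i-\omega_i'|=3|\tau_i-\tau_i'|(\tau_i+\tau_i')\le\sqrt6\,|\tau_i-\tau_i'|\sqrt{\omega_i+\omega_i'}.$$

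By Cauchy–Schwarz, $D\le4\sqrt6\,\|\tau-\tau'\|/\lambda$. It follows that

$$|Y_t(\tau)-Y_t(\tau')|\le\frac1N\sum_{i\le t:\,g_i=g}\big(|\omega_i-\omega_i'|+\omega_i|u_i|\big)\le\frac{6\sqrt M\,\|\tau-\tau'\|+\sqrt{3M}\,D}N\le\frac{23\sqrt M}{\lambda N}\|\tau-\tau'\|.$$

Apply Lemma 2, with $M$ replaced by the smaller count over $i\le t$, and then (13). We obtain

$$\|Y_t-\mathbb EY_t\|_p\le\frac{Cp\sqrt{Nw_g+p}}{\lambda N}.\tag{14}$$

**Step 2: from in-sample error to test error.** The predictor $\hat f_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. The objective (2) does not use $y_t$ or $g_t$, and the loss is affine in the prediction. Therefore

$$\mathbb E[X_t\mid\xi_1,\dots,\xi_{t-1}]=w_gL_g(\hat f_t).\tag{15}$$

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_N$, the unordered multiset $\{\xi_{N+1},\dots,\xi_t\}$, and $\xi_{t+1},\dots,\xi_{3N}$. Then $\mathcal F_t\subseteq\mathcal F_{t-1}$.

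The objective (2) treats the indices $N+1,\dots,t$ symmetrically, and its solution is unique on coordinates of positive weight. So $X_t$ is $\mathcal F_{t-1}$-measurable, and exchangeability gives

$$\mathbb E[X_t\mid\mathcal F_t]=Y_t.\tag{16}$$

Now decompose

$$w_gL_g(\hat f)=\frac1N\sum_t\big(w_gL_g(\hat f_t)-X_t\big)+\frac1N\sum_t(X_t-Y_t)+\frac1N\sum_tY_t.\tag{17}$$

By (15), the first sum consists of martingale differences as $t$ increases. By (16), the second consists of martingale differences as $t$ decreases. For martingale differences $d_t$ and $p\ge2$, Burkholder's (1988) inequality states that

$$\Big\|\sum_td_t\Big\|_p\le(p-1)\Big\|\Big(\sum_td_t^2\Big)^{1/2}\Big\|_p.$$

We have $0\le X_t\le3\,\mathbb I[g_t=g]$ and $0\le Y_t\le\min\{3,3M/N\}$. So the two sums of squared differences are at most $Nw_g+9M$ and $18M$. Combining these bounds with (13), (14) and (17), and using $\lambda\le1$, gives

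$$w_g\big\|L_g(\hat f)-\mathbb EL_g(\hat f)\big\|_p\le\frac{Cp\sqrt{Nw_g+p}}{\lambda N}.$$

If $Nw_g\ge p$, this is (4). If $Nw_g<p$, then $p/(\lambda\sqrt{Nw_g})\ge1$, and (4) holds because $L_g$ takes values in $[0,1]$.

**Step 3: accuracy on the mixture.** Fix $t$. Let $\hat L(f)$ and $\hat L'(f)$ be the averages of $\omega_i|f(x_i)-y_i|$ over $i\le N$ and over $N<i\le t$, respectively. Summing (15) and (16) over the groups gives $\mathbb EL_w(\hat f_t)=\mathbb E\hat L'(f^t)$.

The vector $f^t$ is the restriction of a member of $\operatorname{conv}\mathcal H$, and $\hat L'-\hat L$ is affine. So for any fixed $h\in\mathcal H$, optimality in (2) gives

$$\hat L'(f^t)\le\hat L(f^t)+\sup_{\mathcal H}|\hat L'-\hat L|\le\hat L(h)+\frac\lambda{2N}\sum_{i\le t}\omega_i+\sup_{\mathcal H}|\hat L'-\hat L|.$$

By (12), the right side has expectation at most $L_w(h)+\frac32\lambda+C\sqrt{d/N}$. Averaging over $t$ proves (3).

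**Step 4: choosing the weights.** Let $C_0$ be the constant in (4). Set $b:=eC_0/(\lambda\sqrt n)$ and $b_g:=b/\sqrt{w_g}$. For $u\ge2b_g$, Markov's inequality with $p=u/b_g$ gives

$$\Pr\big[L_g(\hat f)-\mathbb EL_g(\hat f)>u\big]\le e^{2-u/b_g}.$$

The same bound is trivial for $0\le u<2b_g$. Integrating it from $t_g:=b_g\log(m/\sqrt{w_g})$ to infinity gives

$$\mathbb E\big(L_g(\hat f)-\mathbb EL_g(\hat f)-t_g\big)_+\le e^2b/m=:\eta.$$

For $a>0$,

$$a\log\frac ma=\frac32a\log m+a\log\frac1{a\sqrt m}\le\frac32a\log m+\frac1{e\sqrt m}.$$

Apply this with $a=\sqrt{w_g}$ and use $\sum_g\sqrt{w_g}\le\sqrt m$. This shows that $\sum_gw_gt_g\le Cb\sqrt m\log m$. Lemma 1 now provides weights with

$$\mathbb E\mathcal R(\hat f)-\mathcal R^*\le C\Big(\sqrt{\frac dn}+\lambda+\frac{\sqrt m\log m}{\lambda\sqrt n}\Big).$$

Take $\lambda:=(m\log^2m/n)^{1/4}$. If this exceeds $1$, or if $n<3$, the claimed bound on $\mathcal E_n$ holds because the excess error is at most $1$. ∎
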